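# Convergence and escape of Nesterov's iterates over probability measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Li and Gangbo showed that Nesterov's method for a smooth geodesically convex functional on $\mathcal P_2(\mathbb R^d)$ reduces the objective gap at the rate $O(1/k^2)$. We ask whether the measures themselves converge. We prove that they always converge to a minimizer in $W_p$ for every $p<2$, and that they need not converge in $W_2$. For every atomless initial measure there is such a functional, with a unique minimizer, whose iterates return infinitely often to almost their initial $W_2$ distance from it. For $d\ge2$ no subsequence converges in $W_2$, although every finite particle system converges.

The failure occurs exactly at the standard damping $\alpha=3$ and below. For every $\alpha>3$ the measures converge in $W_2$ and almost every particle converges, whereas norm convergence can fail in a general Hilbert space. The exponent $2$ is again sharp. The positive results use the invariance of the objective under relabeling of particles. The counterexample is a cascade of collisions, each of which passes almost the whole second moment to a much smaller set of particles.

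## 1 Introduction

Many problems in sampling, mean-field learning and kinetic theory ask for a probability measure of least energy,
$$m_F=\min_{\rho\in\mathcal P_2(\mathbb R^d)}F[\rho].\tag{1.1}$$
Momentum methods for (1.1) were studied in continuous time by Chen et al. [2025], among others. Discrete accelerated rates were proved by Tanaka [2023], Tang, Li and Gangbo [2026], Ushiyama et al. [2026] and Nylöf et al. [2026]. We work in the setting of Tang, Li and Gangbo. They represent the $k$-th iterate $\rho_k$ as the law of a random variable $X_k\in L^2$, run Nesterov's method on $X_k$, and obtain $F[\rho_k]-m_F=O(1/k^2)$.

Without strong convexity, this estimate does not tell us whether $\rho_k$, or even its variance, has a limit. In $\mathbb R^d$ the corresponding issue is settled. The iterates converge when the damping parameter $\alpha$ exceeds $3$ [Chambolle and Dossal, 2015], and also for Nesterov's original choice $\alpha=3$ [Jang and Ryu, 2025; Boţ et al., 2025]. For Wasserstein gradient flows and proximal iterations, which have no momentum, Naldi and Savaré [2021] proved convergence in a weak topology. This leads to the following question.

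> *Do the measures produced by Nesterov's method converge, and in which Wasserstein distances?*

The Hilbert space theory gives no answer in either direction.

- **Weak convergence does not determine laws.** The theorem of Boţ et al. gives weak convergence of $X_k$ in $L^2$. The laws of a weakly convergent sequence need not converge, and if they do, their limit need not be the law of the weak limit.
- **Hilbert space counterexamples do not transfer.** Norm convergence can fail for gradient flows [Baillon, 1978] and for Nesterov's method with any $\alpha\ge3$ [Bauschke and Tung, 2026]. Our objective depends only on the law of $X$. We will see that this symmetry forces norm convergence for all $\alpha>3$, so a counterexample needs a mechanism that detects the value of $\alpha$.

### 1.1 Main Contributions

1. **Convergence at Critical Damping.** For $\alpha\ge3$, the measures converge to a minimizer in $W_p$ for every $p<2$ (Theorem 3.1).
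2. **Strong Convergence above Critical Damping.** For $\alpha>3$, they converge in $W_2$ and almost every particle converges (Theorem 3.2).
3. **Sharpness from Every Atomless Initial Measure.** Convergence in $W_2$ can fail at $\alpha=3$. For every finite $\alpha>1$, all moments of order above $2$ can be unbounded (Theorem 3.3). At $\alpha=3$, the particle approximation is therefore not uniform in time (Corollary 3.4).

Table 1 summarizes the results.

| Momentum | Convergence in $W_p$ always holds for | It can fail, even for compactly supported $\rho_0$, for |
|---|---|---|
| none (gradient descent) | $p<\infty$, if $\rho_0$ has a finite $p$-th moment | no finite $p$ |
| $3<\alpha<\infty$ | $p\le2$ | every $p>2$ |
| $\alpha=3$ (including Nesterov-c) | $p<2$ | every $p\ge2$ |

*Table 1: Convergence of the iterates for smooth geodesically convex functionals.*

Section 2 collects the known facts that we use. Section 3 states the results and proves the positive ones. Section 4 constructs the counterexample.

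## 2 Background

Section 2.1 recalls the energy estimates for Nesterov's method. Section 2.2 describes the class of functionals and two consequences of law invariance.

### 2.1 Accelerated Gradient Descent

Let $f$ be a convex function on a Hilbert space, with $L$-Lipschitz gradient and a nonempty set $\mathcal S$ of minimizers. Fix $0<s\le1/L$, set $X_1=X_0$, and for $k\ge1$ let
$$Y_k=X_k+\beta_k(X_k-X_{k-1}),\qquad X_{k+1}=Y_k-s\nabla f(Y_k),\qquad \beta_k=\frac{\kappa_k-1}{\kappa_{k+1}}.\tag{2.1}$$
We consider the following rules.

- **Nesterov-c:** $\kappa_0=1$ and $\kappa_{k+1}=\frac12\big(1+\sqrt{1+4\kappa_k^2}\big)$. This is the rule of Tang, Li and Gangbo, and we assign it the damping $\alpha=3$.
- **Damping $\alpha\in(1,\infty]$:** $\kappa_k=1+k/(\alpha-1)$, so that $\beta_k=k/(k+\alpha)$. The case $\alpha=\infty$ is gradient descent.

Statements about $\alpha=3$ cover both rules. We write $\lambda=\alpha-1$, so that $\kappa_k/k\to1/\lambda$. With $Z_k=X_{k-1}+\kappa_k(X_k-X_{k-1})$, the iteration becomes
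$$Y_k=X_k+\frac{Z_k-X_k}{\kappa_{k+1}},\qquad Z_{k+1}=Z_k-s\kappa_{k+1}\nabla f(Y_k),\qquad X_{k+1}=X_k+\frac{Z_{k+1}-X_k}{\kappa_{k+1}}.\tag{2.2}$$
Since $\kappa_k\ge1$ and $\sum1/\kappa_k=\infty$, the last equation gives an *averaging principle*: if $A$ is a linear map into a normed space and $AZ_k$ converges, then $AX_k$ converges to the same limit.

The next proposition is due to Nesterov [1983], Chambolle and Dossal [2015], Jang and Ryu [2025] and Boţ et al. [2025]. We include their arguments in the present indexing.

**Proposition 2.1 (Energy estimates).** *Let $3\le\alpha\le\infty$, let $w_k=f(X_k)-\min f$, and for $Q\in\mathcal S$ put*
$$\mathcal E_k(Q)=2s\kappa_k^2w_k+\|Z_k-Q\|^2.$$
*Then $\mathcal E_k(Q)$ is nonincreasing, $w_k\to0$, and $X_k$ converges weakly to a point of $\mathcal S$. If $3<\alpha<\infty$, then $\sum_kk\|X_k-X_{k-1}\|^2<\infty$.*

*Proof.* For every $W$, the gradient step satisfies [Beck and Teboulle, 2009, Lemma 2.3]
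$$2s\big(f(X_{k+1})-f(W)\big)\le\|Y_k-W\|^2-\|X_{k+1}-W\|^2.\tag{2.3}$$
Take $W=X_k+(Q-X_k)/\kappa_{k+1}$, multiply by $\kappa_{k+1}^2$, and use convexity. This gives
$$\mathcal E_{k+1}(Q)+2s\gamma_kw_k\le\mathcal E_k(Q),\qquad\gamma_k=\kappa_k^2-\kappa_{k+1}^2+\kappa_{k+1}.$$
Here $\gamma_k=0$ for Nesterov-c, and $\gamma_k=(1-2/\lambda)\kappa_{k+1}+\lambda^{-2}\ge0$ otherwise. Hence $w_k\to0$, the sequences $Z_k$ and $X_k$ are bounded, and all weak cluster points of $X_k$ lie in $\mathcal S$. If $Q,Q'$ are two of them, then $\mathcal E_k(Q)-\mathcal E_k(Q')$ converges. So does $\langle Z_k,Q-Q'\rangle$, and by averaging so does $\langle X_k,Q-Q'\rangle$. This forces $Q=Q'$.

If $3<\alpha<\infty$, the same inequality gives $\sum kw_k<\infty$. Put $q_k=\|X_k-X_{k-1}\|^2$. With $W=X_k$, (2.3) yields
$$(k+\alpha)^2q_{k+1}-k^2q_k\le2s(k+\alpha)^2(w_k-w_{k+1}).$$
Summing by parts gives $\sum\big((k+\alpha-1)^2-k^2\big)q_k<\infty$. ∎

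### 2.2 Hilbert Space Lifting and Law Invariance

Let $\nu$ be Lebesgue measure on $\Omega=(0,1)$, let $\mathbb E$ denote integration against $\nu$, and let $L^2=L^2(\nu;\mathbb R^d)$. We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_p$ for the $L^p$ norm, and $X\sim X'$ for equality in law. For $p\ge1$, $W_p(\rho,\rho')$ is the least value of $\|X-X'\|_p$ over random variables with laws $\rho$ and $\rho'$. The lift of $F$ is $\widetilde F(X)=F[X_\#\nu]$.

**Assumption 2.2.** The functional $F:\mathcal P_2(\mathbb R^d)\to\mathbb R$ is Wasserstein differentiable and geodesically convex, it has a minimizer, and for all $\rho,\rho',x,y$,
$$|\nabla_{W_2}F[\rho](x)-\nabla_{W_2}F[\rho'](y)|\le\tfrac L2\big(|x-y|+W_2(\rho,\rho')\big).\tag{2.4}$$

These are the hypotheses of Tang, Li and Gangbo in the convex case. We use the following facts [Gangbo and Tudorascu, 2019; Gangbo and Mészáros, 2022; see Tang et al., 2026, Section 2.3]. A finite functional $F$ is Wasserstein differentiable if and only if $\widetilde F$ is Fréchet differentiable, and then $\nabla\widetilde F(X)=\nabla_{W_2}F[X_\#\nu]\circ X$. For such $F$, geodesic convexity is equivalent to convexity of $\widetilde F$, and (2.4) makes $\nabla\widetilde F$ $L$-Lipschitz.

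The first part of the next lemma is familiar from the theory of law-invariant risk measures. The second is a special case of results of Cavagnari, Savaré and Sodini [2023].

**Lemma 2.3 (Consequences of law invariance).** *Let Assumption 2.2 hold and let $0<s\le1/L$.*

*(i) If $\sigma$ is a random variable with finitely many values, then $\widetilde F(\mathbb E[X\mid\sigma])\le\widetilde F(X)$.*

*(ii) For every $\rho$, the map $T=\mathrm{id}-s\nabla_{W_2}F[\rho]$ is $1$-Lipschitz on $\operatorname{supp}\rho$.*

*Proof.* (i) Only laws matter, so we may realize on $\Omega$ a copy $\sigma'$ of $\sigma$ and variables $X^{(j)}$ that are conditionally independent given $\sigma'$, with $(X^{(j)},\sigma')\sim(X,\sigma)$. By convexity, $\widetilde F$ is at most $\widetilde F(X)$ at their averages. These averages converge in $L^2$ to a copy of $\mathbb E[X\mid\sigma]$.

(ii) Let $\rho_A,\rho_B$ be the normalized restrictions of $\rho$ to small balls around two points of its support. For small $\tau>0$,
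$$(\mathrm{id},\mathrm{id})_\#(\rho-\tau\rho_A-\tau\rho_B)+\tau\,\rho_A\otimes\rho_B+\tau\,\rho_B\otimes\rho_A$$
is the law of a pair $(Y,Y')$ whose marginals both equal $\rho$. The map $I-s\nabla\widetilde F$ is nonexpansive, so $\|T(Y)-T(Y')\|\le\|Y-Y'\|$. This says
$$\iint|T(x)-T(y)|^2\,d\rho_A\,d\rho_B\le\iint|x-y|^2\,d\rho_A\,d\rho_B.$$
Shrink the balls and use the continuity of $T$. ∎

Part (i) shows that some Dirac mass is a minimizer, as noted by Ushiyama et al. [2026]. Other minimizers, and the limits found below, need not be Dirac masses.

## 3 Main Results

### 3.1 Algorithms

Choose $X_0\in L^2$ with law $\rho_0$, run (2.1) with $f=\widetilde F$, and set $\rho_k=(X_k)_\#\nu$. For Nesterov-c with $s=1/L$, the law of $\big(X_k,(X_{k+1}-X_k)/\sqrt s\big)$ is the phase-space iterate of Tang, Li and Gangbo. The sequence $X_k(\omega)$ is the path of one particle. Starting from an empirical measure $\overline\rho_0^N=\frac1N\sum_i\delta_{x_i}$ gives their $N$-particle system, whose iterates we denote by $\overline\rho_k^N$.

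### 3.2 Convergence Analysis

#### 3.2.1 Convergence at Critical Damping

**Theorem 3.1 (Convergence in $W_p$ for $p<2$).** *Let Assumption 2.2 hold and let $3\le\alpha\le\infty$. There is $X_\infty\in L^2$, whose law $\rho_\infty$ minimizes $F$, such that*
$$W_p(\rho_k,\rho_\infty)\le\|X_k-X_\infty\|_p\to0\qquad\text{for every }1\le p<2.$$

The energy $\mathcal E_k(Q)$ decreases for every rearrangement of a minimizer $Q$. In directions where some minimizer is spread out, there are enough rearrangements to control the $L^1$ norm. They play the role of the ball in the classical proof that gradient flows converge strongly when the set of minimizers has an interior point. In the remaining directions, compactness suffices.

*Proof.* By Proposition 2.1, $X_k$ is bounded in $L^2$ and converges weakly to some $X_\infty\in\mathcal S$. In particular $\mathbb EX_k$ converges. By interpolation, it suffices to show that $X_k-\mathbb EX_k$ converges in $L^1$.

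Call $\sigma$ a *sign* if it takes each of the values $\pm1$ with probability $\frac12$. Let $\xi$ be a real integrable variable with median $m$. Since $\nu$ is atomless, there is a sign with $\sigma(\xi-m)=|\xi-m|$, and then
$$\mathbb E[\sigma\xi]=\mathbb E|\xi-m|\ge\tfrac12\mathbb E|\xi-\mathbb E\xi|.\tag{3.1}$$
Let $D$ be the set of $v\in\mathbb R^d$ such that $\frac12(\delta_{a-v}+\delta_{a+v})$ minimizes $F$ for some $a\in\mathbb R^d$.

*Directions in $D$.* Fix such $v$ and $a$. Then $a+\sigma v\in\mathcal S$ for every sign $\sigma$, and $a\in\mathcal S$ by convexity. For $k\le l$ and $\xi=v\cdot(Z_k-Z_l)$,
$$0\le\mathcal E_k(a+\sigma v)-\mathcal E_l(a+\sigma v)=\mathcal E_k(a)-\mathcal E_l(a)-2\mathbb E[\sigma\xi].$$
By (3.1), $\mathbb E|\xi-\mathbb E\xi|\le\mathcal E_k(a)-\mathcal E_l(a)$. Hence $v\cdot(Z_k-\mathbb EZ_k)$ is Cauchy in $L^1$. By averaging, $v\cdot(X_k-\mathbb EX_k)$ converges in $L^1$.

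*Directions orthogonal to $D$.* Let $e\perp D$ and $Q\in\mathcal S$. For every sign $\sigma$, Lemma 2.3(i) gives
$$\mathbb E[Q\mid\sigma]=\mathbb EQ+\sigma\,\mathbb E[\sigma Q]\in\mathcal S.$$
Thus $\mathbb E[\sigma Q]\in D$, and $\mathbb E[\sigma\,e\cdot Q]=0$. By (3.1), $e\cdot Q$ is constant.

Suppose that $\mathbb E|e\cdot(X_k-\mathbb EX_k)|\ge\varepsilon>0$ along a subsequence. The theorems of Prokhorov and Skorokhod give a further subsequence and variables $X_k'\sim X_k$ that converge almost everywhere to some $Q$. Being bounded in $L^2$, they converge weakly in $L^2$ and strongly in $L^1$. Weak lower semicontinuity gives $Q\in\mathcal S$. But $\mathbb E|e\cdot(Q-\mathbb EQ)|\ge\varepsilon$, a contradiction. So $e\cdot(X_k-\mathbb EX_k)\to0$ in $L^1$.

The two kinds of directions span $\mathbb R^d$, which completes the proof. ∎

#### 3.2.2 Convergence above Critical Damping

**Theorem 3.2 (Convergence in $W_2$).** *Let Assumption 2.2 hold and let $3<\alpha\le\infty$. Then $\sup_k|X_k|\in L^2$, and $X_k\to X_\infty$ almost everywhere and in $L^2$. In particular $W_2(\rho_k,\rho_\infty)\to0$. If $\alpha=\infty$ and $X_0\in L^p$ with $2\le p<\infty$, then $W_p(\rho_k,\rho_\infty)\to0$.*

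The inertial argument of Alvarez and Attouch [2001] controls the distance from an iterate to a minimizer. Lemma 2.3(ii) lets us apply it to the distance between two particles. The result is a pointwise bound, which gives domination.

*Proof.* On $\Omega\times\Omega$ put
$$\Delta_k(\omega,\omega')=X_k(\omega)-X_k(\omega'),\qquad u_k=\big(|\Delta_k|^2-|\Delta_{k-1}|^2\big)_+,\qquad e_k=|\Delta_k-\Delta_{k-1}|^2.$$
Apply Lemma 2.3(ii) to the law of $Y_k$. Almost everywhere,
$$|\Delta_{k+1}|^2\le|\Delta_k+\beta_k(\Delta_k-\Delta_{k-1})|^2=|\Delta_k|^2+\beta_k\big(|\Delta_k|^2-|\Delta_{k-1}|^2\big)+\beta_k(1+\beta_k)e_k.$$
If $\alpha=\infty$, all $u_k$ vanish. Otherwise $(k+\alpha)u_{k+1}\le ku_k+2(k+\alpha)e_k$. Since $u_1=0$, summation gives
$$(\alpha-1)\sum_ku_k\le2\sum_k(k+\alpha)e_k.$$
The right side is integrable by Proposition 2.1, because $\iint e_k\le2\|X_k-X_{k-1}\|^2$.

It follows that $|\Delta_k|$ converges almost everywhere, and that $\Delta^*=\sup_k|\Delta_k|$ is square integrable. Moreover,
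$$|X_k(\omega)|\le\sup_j|\mathbb EX_j|+\int\Delta^*(\omega,\omega')\,d\nu(\omega').\tag{3.2}$$
The right side lies in $L^2$, so Theorem 3.1 and dominated convergence give $X_k\to X_\infty$ in $L^2$. If $\alpha=\infty$, then $\Delta^*=|\Delta_0|$, and the same argument works in $L^p$.

It remains to prove convergence almost everywhere. For almost every $\omega$, the sequence $X_k(\omega)$ is bounded, $X_\infty(\omega)\in\operatorname{supp}\rho_\infty$, and
$$|X_k(\omega)-X_k(\omega')|\to|X_\infty(\omega)-X_\infty(\omega')|\quad\text{for almost every }\omega'.$$
Fix such an $\omega$ and a subsequence along which $X_k(\omega)\to x$. Along a further subsequence, $X_k\to X_\infty$ almost everywhere. Hence $|x-y|=|X_\infty(\omega)-y|$ for $\rho_\infty$-almost every $y$, and so for all $y\in\operatorname{supp}\rho_\infty$. Taking $y=X_\infty(\omega)$ gives $x=X_\infty(\omega)$. ∎

#### 3.2.3 Escape of the Second Moment

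**Theorem 3.3 (Sharpness).** *Let $d\ge1$, $1<\alpha<\infty$, $L>0$, $0<s\le1/L$ and $0<\varepsilon<1$. Let $\rho_0\in\mathcal P_2(\mathbb R^d)$ be atomless. There is a functional $F$ satisfying Assumption 2.2, with bounded $\nabla_{W_2}F$ and a unique minimizer $\delta_{x^\star}$, for which the following hold.*

*(i) For every $p>2$, $\limsup_kW_p(\rho_k,\delta_{x^\star})=\infty$.*

*(ii) If $\alpha=3$, then*
$$\limsup_kW_2^2(\rho_k,\delta_{x^\star})\ge(1-\varepsilon)\,W_2^2(\rho_0,\delta_{x^\star}),$$
$$\liminf_kW_2^2(\rho_k,\delta_{x^\star})\ge(1-\varepsilon)\Big(1-\frac1d\Big)W_2^2(\rho_0,\delta_{x^\star}).$$

*(iii) If $\alpha<3$, then $\limsup_kW_2(\rho_k,\delta_{x^\star})=\infty$.*

In case (ii), Theorem 3.1 shows that $\delta_{x^\star}$ is the only possible cluster point. So $\rho_k$ does not converge in $W_2$, and for $d\ge2$ no subsequence does.

The proof is in Section 4, and the idea is as follows. A cloud of particles rests on the positive half-line. A weak force pulls it down, and just below the origin it hits a stiff convex wall. The wall is shaped so that the collision stops almost all particles and launches a tiny fraction of them upward, as a heavy jumper launches a light one on a trampoline. Friction brings these particles to rest far away. One such bounce multiplies the $L^2$ norm by almost
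$$\theta=\frac2{\alpha-1},\tag{3.3}$$
and makes the $L^1$ norm as small as we like. The new cloud is too concentrated to feel the old forces, so the process can be repeated with much weaker ones. The threshold $\alpha=3$ is the case $\theta=1$.

**Corollary 3.4 (Particle approximation).** *In case (ii), for every $N$ and every choice of initial particles, $W_2(\overline\rho_k^N,\delta_{x^\star})\to0$. Consequently,*
$$\limsup_kW_2^2(\rho_k,\overline\rho_k^N)\ge(1-\varepsilon)\,W_2^2(\rho_0,\delta_{x^\star}).$$

*Proof.* Apply Theorem 3.1 to $\overline\rho_0^N$, and use $W_2(\overline\rho_k^N,\delta_{x^\star})\le\sqrt N\,W_1(\overline\rho_k^N,\delta_{x^\star})$. ∎

**Remark 3.5 (Scope).** The functional in Theorem 3.3 depends on $\rho_0$ and is built from interaction energies of unbounded order. For $\alpha=3$ we do not decide whether potential and pair interaction energies alone can cause the failure, whether the lower limit in (ii) can be positive when $d=1$, or whether almost every particle must converge.

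## 4 Construction of the Counterexample

Fix $1<\alpha<\infty$. Until Section 4.4, random variables are real-valued, and we identify functionals with their lifts. We write $X_\pm=\max(\pm X,0)$.

Let $\mathcal A$ be the class of convex, law-invariant, Fréchet differentiable functions $G:L^2\to\mathbb R$ such that
$$\nabla G(X)=\mathsf g(X,X_\#\nu),$$
where the field $\mathsf g(x,\rho)$ is bounded, Lipschitz on $\mathbb R\times\mathcal P_2(\mathbb R)$, and real analytic in $x\in\mathbb R$. Let $[G]$ be the sum of the supremum norm and the Lipschitz constant of this field. Put
$$\chi(u)=\int_0^u\min(v_+,1)\,dv.$$
The class $\mathcal A$ is closed under sums, positive multiples, addition of constants, and $G\mapsto\chi(G)$.

For $G\in\mathcal A$, the *flow of $G$ from $U$* is the solution of the equation of Su, Boyd and Candès [2016],
$$\ddot X+\frac\alpha t\dot X+\nabla G(X)=0,\qquad X(0)=U,\quad\dot X(0)=0.\tag{4.1}$$
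It exists globally and is unique, by Picard iteration applied to
$$\dot X(t)=-t^{-\alpha}\int_0^t\tau^\alpha\nabla G(X(\tau))\,d\tau.\tag{4.2}$$
With $Z=X+t\dot X/\lambda$, it satisfies
$$\dot X=\frac\lambda t(Z-X),\qquad\dot Z=-\frac t\lambda\nabla G(X).\tag{4.3}$$
Suppose that $G\ge0$ and that $X(t_0)$ and $Z(t_0)$ both lie in the convex set $\{G=0\}$. Then the flow *coasts*: for $t\ge t_0$,
$$Z(t)=Z(t_0),\qquad X(t)=Z(t_0)+(t_0/t)^\lambda\big(X(t_0)-Z(t_0)\big).\tag{4.4}$$

### 4.1 Law-Invariant Walls

A linear functional $\langle g,\cdot\rangle$ is in general not law invariant. We replace it by the classical maximal correlation
$$\Lambda_g(X)=\sup_{g'\sim g}\langle g',X\rangle=\int_0^1g^\uparrow X^\uparrow,$$
where the arrow denotes the increasing rearrangement. This is also the largest correlation over all couplings of the two laws. It is convex, positively homogeneous and $\|g\|$-Lipschitz for $W_2$. It equals $\langle g,X\rangle$ when $g$ is a nondecreasing function of $X$. Also,
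$$\Lambda_g(X)\le\|g_+\|\,\|X_+\|+\|g_-\|\,\|X_-\|.\tag{4.5}$$
If $V\ge0$, then $\Lambda_g(V)$ is nondecreasing in $g$, and
$$\Lambda_g(V)\le\|V\|\sup\{\|g1_A\|:\nu(A)\le\nu(V>0)\}.\tag{4.6}$$

**Lemma 4.1 (Smoothing).** *For each $g\in L^2$ there are $\|g\|$-Lipschitz functions $\Phi_{g,M}\in\mathcal A$ such that $\Phi_{g,M}\le\Lambda_g$ and $\Phi_{g,M}\to\Lambda_g$ uniformly on compact sets as $M\to\infty$.*

*Suppose moreover that $g=\gamma(Y)$ with $\gamma$ nondecreasing and $\ell$-Lipschitz, and that $\Lambda_g(Y)-\Phi_{g,M}(Y)\le\eta$, where $\ell,\eta>0$. Then*
$$\|\nabla\Phi_{g,M}(X)-g\|\le5\ell\|X-Y\|+5\sqrt{\ell\eta}\qquad\text{for all }X\in L^2.\tag{4.7}$$

*Proof.* Let $\phi(x_1,\dots,x_M)$ be the value of $\Lambda_g$ at the law $\frac1M\sum\delta_{x_i}$. This function is symmetric, convex and Lipschitz. Let $\bar\phi$ be its convolution with the Gaussian $\mathcal N(0,M^{-2}I)$, so that $|\bar\phi-\phi|\le\|g\|/M$. Define
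$$\Phi_{g,M}(X)=\int\bar\phi\big(X(\omega_1),\dots,X(\omega_M)\big)\,d\nu^{\otimes M}-\frac{\|g\|}M.$$
This function is convex and law invariant, with gradient field $M\int\partial_1\bar\phi(x,y)\,d\rho^{\otimes(M-1)}(y)$. The field is bounded and Lipschitz, because $\bar\phi$ has bounded first and second derivatives. In $x$ it is a Gaussian convolution of a bounded function, so it is real analytic.

Let $\hat\rho_M$ be the empirical measure of $M$ independent samples from $\rho=X_\#\nu$. The expectation of the monotone coupling of $g_\#\nu$ with $\hat\rho_M$ is a coupling of $g_\#\nu$ with $\rho$. Hence $\Phi_{g,M}\le\Lambda_g$. A convex function bounded above by $\|g\|\,\|\cdot\|$ is $\|g\|$-Lipschitz. The mean of $W_2(\hat\rho_M,\rho)$ tends to zero, so $\Phi_{g,M}\to\Lambda_g$ pointwise, and therefore uniformly on compact sets.

For (4.7), let $\Gamma$ be a primitive of $\gamma$ and let $\Gamma^*$ be its convex conjugate. Young's inequality and the identity $\Gamma^*(g)=gY-\Gamma(Y)$ give
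$$\Lambda_g(X)\le\mathbb E\Gamma(X)+\mathbb E\Gamma^*(g)\le\langle g,X\rangle+\tfrac\ell2\|X-Y\|^2.$$
So the convex function $\Psi=\Phi_{g,M}-\langle g,\cdot\rangle$ satisfies $\Psi\le\frac\ell2\|\cdot-Y\|^2$ and $\Psi(Y)\ge-\eta$. With $r=\|X-Y\|$, we get
$$\Psi(X)\ge2\Psi(Y)-\Psi(2Y-X)\ge-2\eta-\tfrac\ell2r^2.$$
Move from $X$ a distance $R=r+\sqrt{\eta/\ell}$ in the direction of $\nabla\Psi(X)$. Convexity gives
$$R\,\|\nabla\Psi(X)\|\le\tfrac\ell2(r+R)^2+2\eta+\tfrac\ell2r^2\le5\ell R^2.\qquad∎$$

### 4.2 One Bounce in Continuous Time

Call an open convex set $\mathcal O\subset L^2$ *roomy* if, for each $R>0$, there is $\tau>0$ such that $\mathcal O$ contains every $V\ge0$ with $\|V\|\le R$ and $\nu(V>0)\le\tau$. Roomy sets contain $0$, and finite intersections of them are roomy. For $r>0$, the set $\{\|X\|_1<r\}$ is roomy by the Cauchy–Schwarz inequality, and $\{\Lambda_g<r\}$ is roomy by (4.6).

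The next proof fixes constants $c_\alpha\in(0,\frac14]$ and $C_\alpha>0$ that depend only on $\alpha$. Call $(\mathcal O,U,c)$ *ready* if $\mathcal O$ is roomy, $0<c\le c_\alpha$, the law of $U$ is atomless, and
$$U\in\mathcal O,\qquad-cU\in\mathcal O,\qquad\|U_-\|<\tfrac c4\|U\|.\tag{4.8}$$

**Lemma 4.2 (Bounce).** *Let $(\mathcal O,U,c)$ be ready and let $r>0$. There are a roomy set $\mathcal O'\subset\mathcal O\cap\{\|X\|_1<r\}$ and a nonconstant $V\in\mathcal O'$ with*
$$V\ge0,\qquad\|V\|>(1-C_\alpha c)\,\theta\,\|U\|,$$
*which have the following property. For every open ball $\mathcal B$ centered at $V$, there are $T>0$ and a nonnegative $G\in\mathcal A$ vanishing on $\mathcal O'$, whose flow from $U$ satisfies $X([0,T])\subset\mathcal O$ and $X(T),Z(T)\in\mathcal B$.*

*Proof.* If $X$ is a flow of $G$ and $m>0$, then $mX$ is a flow of $m^2G(\cdot/m)$. So we may assume $\|U\|=1$.

**Step 1: a scalar fall.** Let $\psi(u)=c\,\chi(u/c-1)$. Then $\psi=0$ on $(-\infty,c]$ and $\psi'=1$ on $[2c,\infty)$. Let $a$ solve
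$$\ddot a+\frac\alpha t\dot a+\psi'(a)=0,\qquad a(0)=1,\quad\dot a(0)=0,$$
and put $z=a+t\dot a/\lambda$. Until $a$ reaches $2c$,
$$a=1-\frac{t^2}{2(\alpha+1)},\qquad z=1-\frac{t^2}{2(\alpha-1)}.$$
When it does,
$$z=1-\frac{\alpha+1}{\alpha-1}(1-2c)=-\theta+O(c).$$
Here and in the rest of this step, implied constants depend only on $\alpha$.

The function $t^\alpha\dot a$ is negative and nonincreasing for $t>0$. So for small $c$, $a$ crosses $[c,2c]$ in time $O(c)$, during which $z$ changes by $O(c)$. Afterwards $z$ equals a constant $-\theta_1$, where $\theta_1=\theta+O(c)$, and $a$ decreases to $-\theta_1$. Choose $C_\alpha$ and $c_\alpha$ so that
$$\theta_1-2c>(1-C_\alpha c)\,\theta>0\qquad\text{for }0<c\le c_\alpha.$$
Let $t_*<t_{**}$ be the times at which $a=-c$ and $a=-2c$.

**Step 2: the wall.** For $0\le q<\operatorname{ess\,sup}U$, put $V=\mu(U-q)_+$, with $\mu>0$ chosen so that
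$$\|V+cU\|=\theta_1-c.\tag{4.9}$$
This is possible because $c<\theta_1-c$, and it gives $\theta_1-2c\le\|V\|\le\theta_1$. The law of $U$ is atomless, so $\nu(V>0)\to0$ as $q\uparrow\operatorname{ess\,sup}U$. We can therefore fix $q$ so that $V$ is nonconstant and
$$V\in\mathcal O,\qquad\|V\|_1<r,\qquad\Lambda_U(V)<c,\qquad\Lambda_{-U}(V)<c.$$
Set
$$Y=-cU,\qquad g=-\theta_1U-V,\qquad b=\langle g,Y\rangle\ge c\,\theta_1.$$
The variable $g$ is a nondecreasing Lipschitz function of $Y$, so $\Lambda_g(Y)=b$. We have $\|g_+\|\le\theta_1\|U_-\|$ and $\|g\|\le2\theta_1$. Thus (4.5) and (4.8) give $\Lambda_g(U)\le3\theta_1\|U_-\|<b$. By homogeneity,
$$\Lambda_g(a(t)U)<b\quad\text{for }t<t_*,\qquad\Lambda_g(a(t)U)>b\quad\text{for }t>t_*.\tag{4.10}$$
Similarly $\Lambda_U(-U)\le2\|U_-\|<c/2$, so
$$\Lambda_U(uU)\le c\quad\text{for }-2c\le u\le c,\qquad\Lambda_U(Y)<c.\tag{4.11}$$
Since $g\le-\theta_1U$ and $V\ge0$, we also have $\Lambda_g(V)\le\theta_1\Lambda_{-U}(V)<b$. So $V$ belongs to the roomy set
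$$\mathcal O'=\mathcal O\cap\{\|X\|_1<r\}\cap\{\Lambda_U<c\}\cap\{\Lambda_g<b\}.$$
The function
$$G_M=\psi(\Phi_{U,M})+\chi\big(M(\Phi_{g,M}-b)\big)$$
belongs to $\mathcal A$, is nonnegative, and vanishes on $\mathcal O'$. Let $(X_M,Z_M)$ be its flow from $U$. We show that $G=G_M$ works for large $M$. All limits below are taken as $M\to\infty$.

**Step 3: before the collision.** Let $\bar X_M$ be the flow of $\psi(\Phi_{U,M})$ from $U$. We claim that
$$\|\psi'(\Phi_{U,M}(X))\nabla\Phi_{U,M}(X)-\psi'(u)U\|\le\frac6c\|X-uU\|+o(1),\tag{4.12}$$
uniformly in $X\in L^2$ and $u\in[-2c,1]$. Recall that $0\le\psi'\le1$, that $\psi'$ is $1/c$-Lipschitz, and that $\|\nabla\Phi_{U,M}\|\le1$.

- For $u\le c$ we have $\psi'(u)=0$, and (4.11) gives $\Phi_{U,M}(X)\le c+\|X-uU\|$.
- For $u\ge c$ we have $|\Phi_{U,M}(X)-u|\le\|X-uU\|+o(1)$, and (4.7) applies at the point $uU$ with $\ell=1/c$.

This proves (4.12). By (4.2) and Gronwall's inequality, $\bar X_M\to aU$ in $C^1([0,t_{**}];L^2)$.

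Let $t_M$ be the first time at which $\Phi_{g,M}(\bar X_M)=b$. By (4.10), it exists for large $M$, and $t_M\to t_*$. Up to this time the second term of $G_M$ exerts no force, so $X_M=\bar X_M$ on $[0,t_M]$. Hence
$$X_M(t_M)\to Y,\qquad\dot X_M(t_M)\to v:=-\frac\lambda{t_*}(\theta_1-c)U.$$

**Step 4: the collision.** Put $v^+=\frac\lambda{t_*}(V+cU)$. Then $v-v^+=\frac\lambda{t_*}g$, and $\|v^+\|=\|v\|$ by (4.9). So $v^+$ is the reflection of $v$ in the hyperplane $g^\perp$, and $\langle g,v\rangle>0$.

Rescale by setting $\Xi_M(\tau)=M\big(X_M(t_M+\tau/M)-X_M(t_M)\big)$. With $X_M$ evaluated at $t_M+\tau/M$, equation (4.1) becomes
$$\Xi_M''=-\chi'\big(M(\Phi_{g,M}(X_M)-b)\big)\nabla\Phi_{g,M}(X_M)+O\Big(\frac{1+\|\Xi_M'\|}M\Big).$$
Fix a bounded interval of $\tau\ge0$. On it $\Xi_M'$ is uniformly bounded, so $X_M\to Y$ uniformly. By (4.7), $\nabla\Phi_{g,M}(X_M)\to g$ uniformly. Consequently,
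$$M\big(\Phi_{g,M}(X_M)-b\big)=\int_0^\tau\langle\nabla\Phi_{g,M}(X_M),\Xi_M'\rangle=\langle g,\Xi_M(\tau)\rangle+o(1).\tag{4.13}$$
By Gronwall's inequality, $\Xi_M$ converges in $C^1$ on this interval to the solution of
$$\Xi''=-\chi'(\langle g,\Xi\rangle)\,g,\qquad\Xi(0)=0,\quad\Xi'(0)=v.$$

The component of $\Xi'$ orthogonal to $g$ is constant. The scalar $y=\langle g,\Xi\rangle$ solves the conservative equation $y''=-\|g\|^2\chi'(y)$, with $y(0)=0$ and $y'(0)>0$. It returns to $0$ in finite time with the opposite velocity, and then moves freely. So there is $\tau_0$ with $y(\tau_0)<0$ and $\Xi'(\tau_0)=v^+$. At time $t_M'=t_M+\tau_0/M$,
$$X_M(t_M')\to Y,\qquad Z_M(t_M')\to Y+\frac{t_*}\lambda v^+=V.$$

**Step 5: coasting.** For large $M$, (4.11) and (4.13) give $G_M(X_M(t_M'))=0$. Also $Z_M(t_M')\in\mathcal O'\cap\mathcal B$. So the flow coasts from time $t_M'$ on, and (4.4) gives a time $T$ at which both $X_M$ and $Z_M$ lie in $\mathcal B$.

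The whole path lies within distance $o(1)$ of the two segments $[U,Y]$ and $[Y,V]$. These form a compact subset of the open convex set $\mathcal O$. For large $M$ the path therefore stays in $\mathcal O$. ∎

### 4.3 One Bounce of the Algorithm

The step size $s$ is fixed. We approach the continuous limit by making the functional small.

**Lemma 4.3 (Discretization).** *Let $(X,Z)$ be the flow of $G\in\mathcal A$ from $U$, and let $T>0$. There is a constant $C$ with the following property. Fix $K\ge1$, and for each $h>0$ let $(X_k,Z_k)_{k\ge K}$ obey (2.2) with $h^2\nabla G$ in place of $s\nabla f$. Then the errors*
$$\epsilon_k=\max\{\|X_k-X(kh)\|,\ \|Z_k-Z(kh)\|\}$$
*satisfy $\max_{K\le k\le T/h}\epsilon_k\le C\epsilon_K+o(1)$ as $h\to0$.*

*Proof.* Insert the values $X(kh)$ and $Z(kh)$ in (2.2), using the first equation to define the look-ahead point. Let $r_k$ be the sum of the norms of the residuals in the other two equations.

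On $[0,T]$, the derivatives $\dot X,\dot Z$ are continuous and $Z-X=O(t)$. Since $\kappa_k/k\to1/\lambda$, we have $r_k=O(h)$ uniformly. For each $\tau>0$, (4.3) gives $r_k=o(h)$ uniformly over $\tau\le kh\le T$. Hence $\sum_{k\le T/h}r_k\to0$.

The first and third equations of (2.2) are convex combinations. Therefore
$$\epsilon_{k+1}\le\big(1+h^2\kappa_{k+1}\operatorname{Lip}(\nabla G)\big)\epsilon_k+r_k.$$
The sum $\sum_{k\le T/h}h^2\kappa_{k+1}$ stays bounded as $h\to0$, and the claim follows. ∎

Fix $X_0$ with an atomless law. Call $(F,\mathcal O,U,c)$ a *resting state* if:

- $(\mathcal O,U,c)$ is ready;
- $F\in\mathcal A$ is nonnegative and vanishes on $\mathcal O$;
- the iteration for $F$ from $X_0$ has $Z_k=U$ for all large $k$.

By averaging, $X_k\to U$ in a resting state. We will also use the fact that finitely many iterates change arbitrarily little when the gradient is perturbed by a uniformly small amount. Put $\varphi(x)=\sqrt{1+x^2}-1$.

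**Proposition 4.4 (Inductive step).** *Let $(F,\mathcal O,U,c)$ be a resting state, let $\eta>0$, and let $J\ge1$. There is a resting state $(F',\mathcal O',U',c')$ such that:*

*(a) $F'-F$ is a nonnegative element of $\mathcal A$, and $[F'-F]\le\eta$;*

*(b) the iterates $X_k$ for $F$ and for $F'$ differ by at most $\eta$ in $L^2$ for $k\le J$;*

*(c) $c'\le\eta$, $\|U'\|_1<\eta$ and $\|U'\|>(1-C_\alpha c)\,\theta\,\|U\|$;*

*(d) $F'(X)>0$ whenever $\mathbb E\varphi(X)>\eta$.*

*Proof.* Take $\mathcal O'$ and $V$ from Lemma 4.2 with $r=\eta$. Choose $0<c'\le\min(\eta,c_\alpha)$ with $-c'V\in\mathcal O'$. Choose a ball $\mathcal B$ centered at $V$ so small that every $W\in\mathcal B$ is nonconstant and satisfies
$$W\in\mathcal O',\qquad-c'W\in\mathcal O',\qquad\|W_-\|<\tfrac{c'}4\|W\|,\qquad\|W\|>(1-C_\alpha c)\,\theta\,\|U\|.\tag{4.14}$$
This is possible because these are open conditions satisfied by $V$.

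Take $G$ and $T$ from Lemma 4.2, and $C$ from Lemma 4.3. Choose $\delta>0$ so that the $\delta$-neighborhood of $X([0,T])$ lies in $\mathcal O$, and those of $X(T)$ and $Z(T)$ lie in $\mathcal B$. Choose $K$ so that the iteration for $F$ has $Z_K=U$ and $C\|X_K-U\|<\delta/2$.

Run the iteration for $F+h^2G/s$ up to index $K$. As $h\to0$, its state there converges to the state for $F$. Continue from index $K$ using only the term $h^2G/s$, and put $k_*=\lfloor T/h\rfloor$. We have $Y_k=X_{k+1}+O(h^2)$. So for small $h$, Lemma 4.3 gives
$$Y_k\in\mathcal O\quad\text{for }K\le k<k_*,\qquad X_{k_*},Z_{k_*}\in\mathcal B.$$
Since $\nabla F=0$ on $\mathcal O$, this continuation is the true iteration for $F+h^2G/s$.

Now set
$$F'=F+\frac{h^2}sG+h'\chi\big(\mathbb E\varphi(\cdot)-\eta\big).$$
Take $h$ small, and then $h'>0$ small. Then (a), (b) and (d) hold, and the iteration for $F'$ still has $X_{k_*},Z_{k_*}\in\mathcal B$. Since $\varphi(x)\le|x|$, the function $F'$ vanishes on $\mathcal O'\supset\mathcal B$. By (2.2) and the convexity of $\mathcal B$, we have $Z_k=U':=Z_{k_*}$ for all $k\ge k_*$. Conditions (4.14) give (c) and (4.8).

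It remains to check that the law of $U'$ is atomless. The gradient field of $F'$ is real analytic in $x$. By induction on $k$, $U'=\zeta(X_0)$ for a real analytic $\zeta:\mathbb R\to\mathbb R$. Since $U'$ is nonconstant, so is $\zeta$, and its level sets are countable. The law of $X_0$ gives each of them measure zero. ∎

### 4.4 Infinitely Many Bounces

We now add ever weaker terms, which act on ever longer time scales. Morteza [2026] uses this device of successive perturbations to construct nonconvergent Nesterov flows in $\mathbb R^2$ for $\alpha<3$. Here the coordinates take turns, so that all but one of them are at rest at any time.

*Proof of Theorem 3.3.* **Coordinates.** Two independent samples from $\rho_0$ differ almost surely. By Fubini's theorem, the projection of $\rho_0$ on almost every direction is therefore atomless. Choose an orthonormal basis in which all marginals are atomless.

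Fix $0<c\le c_\alpha$ so small that $A=(1-2C_\alpha c)(1-c)$ is positive and $A^2\ge(1-\varepsilon)(1+c)^2$. Move the origin to $x^\star=-R(1,\dots,1)$. For large $R$, each coordinate $X_0^i$ satisfies
$$(1-c)R\le\|X_0^i\|\le(1+c)R,\qquad\|(X_0^i)_-\|<\tfrac c4\|X_0^i\|.$$
So $(0,L^2,X_0^i,c)$ is a resting state for the initial variable $X_0^i$. For a sum of functionals of separate coordinates, the iteration acts on each coordinate separately.

**Induction.** Put $\eta_n=\min(c,L/2)\,e^{-n^2}$ for $n\ge0$, and $K_0=1$. At step $n\ge1$, apply Proposition 4.4 to the coordinate $i\equiv n\pmod d$, with $\eta=\eta_n$ and $J=K_{n-1}$. Leave the other coordinates unchanged. Let $F_n$ be the sum of the $d$ current functionals, and let $U_n^1,\dots,U_n^d$ be the current resting points. Choose $K_n>K_{n-1}$ so that, for all $k\ge K_n$ and all $i$, the $i$-th coordinate of the $k$-th iterate for $F_n$ is within $\eta_n$ of $U_n^i$.

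**The limit functional.** By (a), and because $F_n(0)=0$, the functionals $F_n$ increase to a finite limit $F$, and their gradient fields converge uniformly. The limit is convex, law invariant and Fréchet differentiable. Its field is bounded and has Lipschitz constant at most $\sum_{n\ge1}\eta_n\le L/2$. Also $F\ge0=F(0)$, so Assumption 2.2 holds. If $F(X)=0$, then (d) gives $\mathbb E\varphi(X^i)=0$ for every $i$, so $X=0$. The unique minimizer is thus $\delta_{x^\star}$.

**The iterates.** Let $X_k$ now denote the iterates for $F$. By (b), for $k\le K_n$ they differ from those for $F_n$ by at most $\sum_{m>n}\eta_m\le\eta_n$. Hence
$$\|X_{K_n}^i-U_n^i\|\le2\eta_n\qquad\text{for all }i,\tag{4.15}$$
$$\|X_k^i-U_{n-1}^i\|\le2\eta_{n-1}\qquad\text{for }K_{n-1}\le k\le K_n\text{ and }i\not\equiv n\pmod d.\tag{4.16}$$
The successive values of the parameter $c$ in any one coordinate sum to at most $c+\sum_{n\ge1}\eta_n\le2c$. So if coordinate $i$ has been treated $j$ times in the first $n$ steps, (c) gives
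$$\|U_n^i\|\ge A\,\theta^jR.\tag{4.17}$$

**Conclusion.** We have $W_2^2(\rho_k,\delta_{x^\star})=\sum_i\|X_k^i\|^2$, and at $k=0$ this is at most $d(1+c)^2R^2$.

If $\alpha=3$, then $\theta=1$. By (4.15) and (4.17), the upper limit of this sum is at least $dA^2R^2$. By (4.16) and (4.17), its lower limit is at least $(d-1)A^2R^2$. This proves (ii).

If $\alpha<3$, then $\theta>1$, and (4.15) and (4.17) prove (iii).

For (i), let $\xi_n=X_{K_n}^i$ with $i\equiv n\pmod d$. By (c), (4.15) and (4.17),
$$\|\xi_n\|_1\le3\eta_n,\qquad\|\xi_n\|\ge AR\min(\theta,1)^n-2\eta_n.$$
For $p>2$ and $\vartheta=\frac{p-2}{2p-2}$, Hölder's inequality gives $\|\xi_n\|\le\|\xi_n\|_1^{\vartheta}\,\|\xi_n\|_p^{1-\vartheta}$. Since $\eta_n\le e^{-n^2}$, we conclude that $W_p(\rho_{K_n},\delta_{x^\star})\ge\|\xi_n\|_p\to\infty$. ∎
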